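# Convergence to True Local Minima in $l_1$-Norm-Based Low-Rank Approximation of Generic Matrices Using a Joint Rectified Gradient Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— The alternating rectified gradient method of Kim *et al.* approximates a matrix $Y$ by a rank-$r$ matrix in the entrywise $l_1$-norm. Its convergence theorem gives limit points that are only subspace-wise local minima, and it gives no rate. Later methods reach stationary points, which can still be saddles. We propose a deterministic variant that moves both factors together and occasionally tests for negative curvature. For every fully observed $Y$ outside an algebraic hypersurface, and from every initial point, the whole sequence converges to a true local minimum at a linear rate, with constants depending on $Y$ and the initial point. No incoherence, sparsity, sharpness, or regularization is needed. For every fully observed $Y$ of rank greater than $r$, the sequence still converges to a stationary point of rank $r$. Both results extend to missing data if the iterates are bounded and no exact fit exists. The proof shows that, for generic data, every stationary point of rank $r$ has Łojasiewicz exponent $1/2$ and its local minimality is decided by one eigenvalue, although strict complementarity can fail. For arbitrary data, deciding local minimality is coNP-hard even in rank one.**

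***Index Terms*— Generic data, $l_1$-norm, linear convergence, local minimum, low-rank matrix approximation, rectified gradient method.**

## I. Introduction

LOW-RANK approximation in the entrywise $l_1$-norm is a standard replacement for principal component analysis when the data contain outliers [1]–[3]. Its global solution is NP-hard to find even in rank one [4], so a local minimum is the natural goal for an iterative method. Even this goal is difficult, because the cost is nonsmooth and its stationary points can be degenerate.

Ke and Kanade [2] minimized $\|Y-PX\|_1$ over $P$ and $X$ in turn. Kim *et al.* [1] made this approach efficient by orthonormalizing the fixed factor and computing a direction from an inexactly solved dual problem. Using Zangwill's theorem, they showed that the limit points of their method, $l_1$-ARG$_D$, are *subspace-wise* local minima: neither factor can be improved on its own. They observed that such a point need not be a local minimum, and they left the rate open.

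Xu *et al.* [5] and Lin *et al.* [6] obtained stationary limit points for regularized factorizations by majorization–minimization. Proximal linear methods also reach stationarity, in Euclidean space [7] and on manifolds [8], [9]. Their local rates depend on a Łojasiewicz exponent that has to be established separately, and these guarantees do not exclude saddles.

Charisopoulos *et al.* [10] proved fast convergence near a planted solution under a sharpness condition. Gong *et al.* [11] showed that the planted factorization is a sharp local minimum under incoherence and random sparse corruption. Josz and Ouyang [12] computed Łojasiewicz exponents at global minima of factorization problems, including exactly parametrized $l_1$ factorization. These results concern particular solutions for structured data.

Drusvyatskiy *et al.* [13] showed that a semialgebraic problem has finitely many critical points, all strictly complementary, once a generic linear term is added to the cost. Davis and Drusvyatskiy [14] proved that randomly initialized proximal methods avoid strict saddles that have an active manifold. Adding a linear term changes the problem, however, and without it active manifolds can be absent [15]. Generic *data* do not have the effect of a generic linear term. We show that every entrywise positive $Y$ has a continuum of stationary points, some of which violate strict complementarity.

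In this paper, we propose a joint rectified gradient method, $l_1$-JRG. For almost every fully observed $Y$, it converges from *every* initial point to a *true local minimum* of the unmodified cost, at a *linear rate*. The same holds with missing data when the iterates are bounded and no exact fit exists. To our knowledge, no such guarantee was known for this problem. The components of the algorithm are adapted from known methods, which we credit where they appear. The main new ingredient is a description of all rank-$r$ stationary points for generic data. It shows that each failure of strict complementarity comes with a flat direction of the Lagrangian, which makes the failure harmless.

Section II fixes the notation, Section III describes the method, and Section IV proves the convergence results. Section V shows that $l_1$-ARG$_D$ itself cannot have this guarantee and that recognizing local minima is hard for arbitrary data.

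## II. Preliminaries

Let $Y\in\mathbb R^{m\times n}$ and $1\le r<\min(m,n)$, and let $\Omega$ be the set of observed positions. Writing $G=PX$, we consider

$$\min_{\operatorname{rank}G\le r}\ J(G)=\|Y-G\|_\Omega,\qquad \|E\|_\Omega=\sum_{a\in\Omega}|E_a|. \tag{1}$$

If $G$ is a local minimum of (1), every factorization of $G$ is a local minimum in $(P,X)$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. We put $\nu=\sqrt{mn}$, so that $\|E\|_\Omega\le\nu\|E\|$. For a set $Z$ of positions, $\mathbb R^Z$ is the space of matrices supported on $Z$, and $E_Z$ is the projection of $E$ onto it. The letters $c,C$ denote positive constants that may change from line to line.

Let $\mathcal M$ be the manifold of matrices of rank exactly $r$. Let $G=U\Sigma V^T\in\mathcal M$ be a thin singular value decomposition (SVD), with smallest singular value $\sigma=\sigma_r(G)$. The tangent space $T_G$ consists of the matrices

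$$D=UD_0V^T+D_1V^T+UD_2,\qquad U^TD_1=0,\quad D_2V=0.$$

The orthogonal projection onto it is $\Pi_GS=UU^TS+SVV^T-UU^TSVV^T$. Hence $\Pi_GS=0$ if and only if $G^TS=0$ and $SG^T=0$.

For $D\in T_G$ with $\|D\|\le\sigma/2$, the orthographic retraction [16] is

$$\begin{aligned}R_G(D)&=\big(U+D_1(\Sigma+D_0)^{-1}\big)\big((\Sigma+D_0)V^T+D_2\big)\\&=G+D+D_1(\Sigma+D_0)^{-1}D_2\in\mathcal M.\end{aligned}$$

Since $\|D_1\|\|D_2\|\le\|D\|^2/2$, we have

$$\|R_G(D)-G-D\|\le\|D\|^2/\sigma. \tag{2}$$

Also $R_G(D)=G+D+N(D)+O(\|D\|^3)$, where $N(D)=D_1\Sigma^{-1}D_2$. The matrix $N(D)$ is the normal component of $DG^\dagger D$, with $G^\dagger$ the pseudoinverse, so it is continuous in $(G,D)$.

Let $\mathcal B=\{S\in\mathbb R^\Omega:|S_a|\le1\text{ for all }a\}$. For $G\in\mathcal M$, $S\in\mathcal B$ and $E=Y-G$, define

$$\gamma=\sum_{a\in\Omega}(|E_a|-S_aE_a),\qquad \rho=\|\Pi_GS\|,\qquad \Phi(G,S)=\gamma+\rho^2. \tag{3}$$

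Every term of $\gamma$ is nonnegative.

*Definition 1 (Stationary Point):* A matrix $G\in\mathcal M$ is stationary, with multiplier $S\in\mathcal B$, if $\Phi(G,S)=0$.

At a stationary point, $J(G+D)\ge\langle S,E-D\rangle=J(G)$ for all $D\in T_G$. A change in one factor moves $G$ within $G+T_G$. Thus a stationary point is a subspace-wise local minimum in the sense of [1]. The converse fails (Section V-A).

For a stationary point $G$ with multiplier $S$, define

$$\begin{gathered}Z=\{a\in\Omega:G_a=Y_a\},\qquad T_Z=\{D\in T_G:D_Z=0\},\\ Q(D,D')=-\langle S,\,D_1\Sigma^{-1}D_2'+D_1'\Sigma^{-1}D_2\rangle .\end{gathered}\tag{4}$$

Near $G$, the residuals on $\Omega\setminus Z$ keep their signs, and $\langle S,G\rangle=0$. Therefore, for $G'$ near $G$ and $E'=Y-G'$,

$$J(G')-J(G)=\ell(G')+\psi(G'), \tag{5}$$

where

$$\ell(G')=-\langle S,G'\rangle,\qquad \psi(G')=\sum_{a\in Z}(|E'_a|-S_aE'_a)\ge0 .$$

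The point $G$ is critical for $\ell$ on $\mathcal M$. The expansion of $R_G$ shows that the Hessian of $\ell$ there is $Q$.

## III. Proposed Method: $l_1$-JRG

### A. Finding a Joint Update Direction

Let $G\in\mathcal M$ with $J(G)>0$, and put

$$\eta=\min\{\sigma/(2\nu),\ J(G)/\nu^2\},\qquad \varphi(D)=\|E-D\|_\Omega+\frac1{2\eta}\|D\|^2. \tag{6}$$

The method of [1] minimizes a function of this form over changes of one factor. We minimize it over all of $T_G$, which gives a manifold proximal linear step [8], [9]. By (2),

$$J(R_G(D))\le\varphi(D)\qquad\text{for }\|D\|\le\sigma/2. \tag{7}$$

The dual problem is to minimize $\Delta(S)=\gamma+\eta\rho^2/2$ over $S\in\mathcal B$. To each $S$ we attach the direction $D=\eta\Pi_GS$, which satisfies $\|D\|\le\eta\nu\le\sigma/2$. Direct substitution gives

$$\varphi(D)=J(G)-\Delta(S)+\operatorname{gap}(S),\qquad \operatorname{gap}(S)=\|E-D\|_\Omega-\langle S,E-D\rangle . \tag{8}$$

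We use the projected gradient iteration

$$S^+=\operatorname{proj}_{\mathcal B}(S+E/\eta-\Pi_GS). \tag{9}$$

Up to scaling, this is the inner iteration of [1] with $\Pi_G$ in place of a one-sided projection. One step costs $O(mnr)$ operations.

Let $\hat S$ minimize $\Delta$ on $\mathcal B$, and let $\hat D=\eta\Pi_G\hat S$. Optimality means that $\hat S$ maximizes $\langle E-\hat D,\cdot\rangle$ on $\mathcal B$. Hence $\operatorname{gap}(\hat S)=0$, and for $S\in\mathcal B$,

$$\Delta(S)-\Delta(\hat S)=\sum_{a\in\Omega}|E_a-\hat D_a|\,|S_a-\hat S_a|+\frac\eta2\|\Pi_G(S-\hat S)\|^2. \tag{10}$$

The function $\Delta$ is convex with an $\eta$-Lipschitz gradient. The standard projected gradient inequality [17, Lemma 2.3] therefore reads

$$\Delta(S^+)-\Delta(\hat S)\le\frac\eta2\big(\|S-\hat S\|^2-\|S^+-\hat S\|^2\big). \tag{11}$$

Summing (11) shows that $\Delta(S)\to\Delta(\hat S)$ along (9). Then $D\to\hat D$ by (10), and $\operatorname{gap}(S)\to0$ by (8).

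If $G$ is not stationary, then $\varphi(\hat D)<J(G)=\varphi(0)$. By convexity and (7), $J(R_G(t\hat D))<J(G)$ for all $t\in(0,1]$. Thus every local minimum in $\mathcal M$ is stationary.

### B. Rank Repair and Curvature Trial

Descent methods can stall when the rank collapses [18], and a known remedy is to discard small singular values [19]. For the $l_1$-norm, the freed rank can be used to fit a whole column.

*Repair.* Suppose $\sigma_r(G)<J(G)/(2n\nu)$. Delete the $r$th singular component of $G$. Then overwrite the observed entries of the column with the largest $l_1$ residual by those of $Y$. The result has rank at most $r$ and cost at most

$$\Big(1-\frac1n\Big)\Big(1+\frac1{2n}\Big)J(G)\le\Big(1-\frac1{2n}\Big)J(G). \tag{12}$$

To leave saddles, we combine a direction of negative curvature with a second-order correction, both classical devices [20].

*Trial$(G,S,\tau)$,* for $0<\tau\le\sigma/4$.

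1. Let $Z'=\{a\in\Omega:|E_a|\le\tau\}$. The trial fails unless $D\mapsto D_{Z'}$ maps $T_G$ onto $\mathbb R^{Z'}$ and has a nonzero kernel.
2. Let $D$ maximize $\langle S,N(D)\rangle$ over unit vectors of this kernel.
3. Let $D^c\in T_G$ be the least-norm solution of $D^c_{Z'}=(E-\tau^2N(D))_{Z'}$.
4. Return $\tilde G=R_G(\tau D+D^c)$ if $\|D^c\|\le\tau$, and fail otherwise.

A trial solves a linear system and a symmetric eigenvalue problem of size at most $r(m+n-r)$. By (2), $\|\tilde G-G\|\le3\tau$.

### C. Summary of the Proposed Algorithm

**Algorithm 1** ($l_1$-JRG). Start from any $G_0$ of rank at most $r$. For $k=0,1,2,\dots$:

1. If $\sigma_r(G_k)<J(G_k)/(2n\nu)$, obtain $G_{k+1}$ by a repair and go to the next $k$.
2. Set $\eta_k$ by (6). Run (9) from any point of $\mathcal B$ until
   (i) $\operatorname{gap}(S)\le\Delta(S)/2$, or (ii) $\Delta(S)\le2^{-k}J(G_k)$.
   Call the result $S_k$, and let $\Delta_k=\Delta(S_k)$.
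3. If (i) holds, set $G_{k+1}=R_{G_k}(\eta_k\Pi_{G_k}S_k)$. Otherwise set $G_{k+1}=G_k$.
4. If $k$ is a power of two, let $t_k=(k+2)^{-2}$ and run Trial$(G_k,S_k,t_k\sigma_r(G_k))$. If it returns $\tilde G$ with $J(\tilde G)\le(1-t_k^3)J(G_{k+1})$, accept it in place of $G_{k+1}$.

Step 2 terminates because the gap tends to zero. The cost never increases. By (7) and (8), whenever (i) holds,

$$J(G_{k+1})\le J(G_k)-\Delta_k/2. \tag{13}$$

The iterates are kept in factored form, so steps 1 and 3 cost $O(mnr)$ operations.

## IV. Proof of Convergence

### A. Main Results

*Assumption 1:* No matrix of rank at most $r$ agrees with $Y$ on $\Omega$, and the sequence $(G_k)$ is bounded.

For fully observed data, Assumption 1 says only that $\operatorname{rank}Y>r$, since $J(G_k)\le J(G_0)$ then bounds the iterates.

In Section IV-C we construct a nonzero polynomial $p$ in the observed entries, depending only on $m,n,r,\Omega$. We call $Y$ *generic* if $p(Y)\ne0$. Any fixed matrix, with arbitrary outliers, becomes generic with probability one when noise having a density is added.

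**Theorem 1:** Under Assumption 1, the following hold for Algorithm 1 with any initial point.

(a) We have $\sum_k\|G_{k+1}-G_k\|<\infty$, and the limit $G_*$ is a stationary point of rank $r$.

(b) If $Y$ is generic, then $G_*$ is a local minimum of (1), and $\|G_k-G_*\|\le Cq^k$ for some $C>0$ and $q\in(0,1)$. Iteration $k$ uses $O(k+1)$ inner steps. Distance $\varepsilon$ from $G_*$ is therefore reached with $O(\log^2(1/\varepsilon))$ inner steps and $O(\log\log(1/\varepsilon))$ trials. These constants depend on $Y$ and on the run.

(c) For $0<\varepsilon\le1$, the pair $(G_k,S_k)$ satisfies $\gamma\le\varepsilon^2J(G_k)$ and $\rho\le\varepsilon\nu$ for some

$$k\le\frac{16n}{\varepsilon^2}\ln\frac{J(G_0)}{J(G_*)}+\log_2\frac{8n}{\varepsilon^2}+1 .$$

Part (b) is the main result. Part (a) already implies the conclusion of [1]. The order $\varepsilon^{-2}$ in (c) is the usual one [7], [8]. For fully observed data and $G_0$ the truncated SVD, we have $J(G_0)\le\nu\|Y-G_0\|\le\nu\|Y-G_*\|\le\nu J(G_*)$, so the bound in (c) is then independent of $Y$.

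Part (b) rests on the following statement, which does not involve the algorithm.

**Theorem 2:** Let $Y$ be generic and let $G\in\mathcal M$ be stationary. Then its multiplier is unique, and the following hold.

(a) $G$ is a local minimum if and only if $Q$ is positive semidefinite on $T_Z$.

(b) There is a $C$ such that $J(G')-J(G)\le C\,\Phi(G',S')$ for all $G'\in\mathcal M$ near $G$ and all $S'\in\mathcal B$.

We first treat arbitrary data, then prove Theorem 2, and finally return to the iterates. Propositions about the iterates are under Assumption 1.

### B. Arbitrary Data

Let $J_\infty=\lim_kJ(G_k)$. It equals the cost of any limit point, so $J_\infty>0$.

*Proposition 1:* There are finitely many repairs. After the last one, $\sigma_r(G_k)$ and $\eta_k$ stay in compact subsets of $(0,\infty)$. Moreover, $\Delta_k\to0$, every limit point is stationary, and the bound in Theorem 1(c) holds with $J_\infty$ for $J(G_*)$.

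*Proof:* By (12) and $J_\infty>0$, there are finitely many repairs. In every other iteration,

$$\sigma_r(G_k)\ge\frac{J(G_k)}{2n\nu},\qquad \frac{J(G_k)}{4n\nu^2}\le\eta_k\le\frac{J(G_k)}{\nu^2}. \tag{14}$$

Either (13) or (ii) holds in such an iteration, so $\Delta_k\to0$ and $\Phi(G_k,S_k)\to0$. Limit points lie in $\mathcal M$ by (14). They are stationary because $\mathcal B$ is compact and $\Phi$ is continuous.

By (14), the inequality $\Delta_k\le\varepsilon^2J(G_k)/(8n)$ implies both inequalities in (c). Consider $k\ge\log_2(8n/\varepsilon^2)$. If iteration $k$ is not a repair and this inequality fails, then (ii) fails, so (13) applies. Both in that case and in a repair, the cost is multiplied by at most $1-\varepsilon^2/(16n)$. This can happen at most $16n\varepsilon^{-2}\ln(J(G_0)/J_\infty)$ times. ∎

The next proof passes from an inexact pair to a nearby point with a small subgradient, in the manner of [21].

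*Proposition 2:* For any $Y$ and any stationary $G$, there are $\theta\in[1/2,1)$ and $C$ such that

$$J(G')-J(G)\le C\,\Phi(G',S')^{1/(2\theta)} \tag{15}$$

for all $G'\in\mathcal M$ near $G$ and all $S'\in\mathcal B$.

*Proof:* Let $\gamma,\rho,\Phi$ refer to $(G',S')$. Let $G''$ have rank at most $r$, and put $t=\|G''-G'\|$ and $\sigma'=\sigma_r(G')$.

The component of $G''-G'$ normal to $T_{G'}$ has norm at most $2t^2/\sigma'$. This is trivial for $t>\sigma'/2$. Otherwise a vanishing Schur complement gives $G''=R_{G'}(\Pi_{G'}(G''-G'))$, and (2) applies. With $b=4\nu/\sigma_r(G)$, it follows for $G'$ near $G$ that

$$J(G'')\ge\langle S',Y-G''\rangle\ge J(G')-\gamma-\rho t-bt^2. \tag{16}$$

Let $F=J$ on matrices of rank at most $r$, and $F=+\infty$ elsewhere. This function is semialgebraic and continuous on its closed domain. By (16) at $G$ and its multiplier, $0\in\partial F(G)$, where $\partial$ is the limiting subdifferential. The nonsmooth Łojasiewicz inequality [22, Theorem 3.1] then gives $\theta<1$, which we may take to be at least $1/2$, with

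$$|F(G'')-F(G)|^\theta\le C\operatorname{dist}(0,\partial F(G''))$$

for $G''$ near $G$ in the domain.

Choose $G''$ to minimize $F+(b+1)\|\cdot-G'\|^2$. Comparing with $G'$ and using (16) gives $t^2\le\gamma+\rho t$, so $t^2\le2\Phi$. Minimality also gives $\operatorname{dist}(0,\partial F(G''))\le2(b+1)t$.

For small $\Phi$, we conclude that $J(G'')-J(G)\le C\Phi^{1/(2\theta)}$. By (16), $J(G')\le J(G'')+C\Phi$, and (15) follows. When $\Phi$ is bounded away from zero, (15) is trivial. ∎

### C. Stationary Points for Generic Data

Fix $Z\subseteq\Omega$ and a choice of signs on $\Omega\setminus Z$. Let $\Gamma$ be the set of pairs $(G,S)\in\mathcal M\times\mathbb R^\Omega$ such that $\Pi_GS=0$ and $S$ equals the chosen signs on $\Omega\setminus Z$. This set is semialgebraic and does not depend on $Y$.

Partition $\Gamma$ into finitely many smooth semialgebraic manifolds so that, on each piece, $\operatorname{rank}S$ and the sets $\{a:S_a=1\}$ and $\{a:S_a=-1\}$ are constant. By the semialgebraic Sard theorem, the critical values of $(G,S)\mapsto G_Z$ on each piece form a semialgebraic set of dimension less than $|Z|$. They therefore lie in the zero set of a nonzero polynomial. See [23, Chs. 2 and 9] for these facts. For $Z=\emptyset$ there are no critical values.

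Let $p(Y)$ be the product of these polynomials, evaluated at $Y_Z$, over all sets $Z$, all signs and all pieces.

Now let $Y$ be generic and let $G$ be stationary, with $S,Z,Q$ as in (4). Put

$$Z_0=\{a\in Z:|S_a|<1\},\qquad Z_1=Z\setminus Z_0 .$$

Strict complementarity would mean $Z_1=\emptyset$, and we do not assume it. Also put

$$K=\{D\in T_G:Q(D,\cdot)=0\text{ on }T_G\},\qquad \mathcal F=\{G'\in\mathcal M:\Pi_{G'}S=0\}.$$

The set $\mathcal F$ consists of the rank-$r$ matrices with columns in $\ker S^T$ and rows in $\ker S$. It is a manifold whose tangent space at $G$ is $\{D\in T_G:D_1^TS=0,\ SD_2^T=0\}$. By (4), this space is $K$. Both $\ell$ and its differential on $\mathcal M$ vanish at every point of $\mathcal F$.

*Proposition 3:* With $K_Z=\{D_Z:D\in K\}$, the following hold.

1. The map $D\mapsto D_Z$ sends $T_G$ onto $\mathbb R^Z$.
2. If $D\in T_Z$ and $Q(D,\cdot)=0$ on $T_Z$, then $D\in K$.
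3. The space $K_Z$ contains $\mathbb R^{Z_1}$, and it contains $G'_Z$ for every $G'\in\mathcal F$.

*Proof:* The pair $(G,S)$ lies in a piece of one of the sets $\Gamma$, and $G_Z=Y_Z$ is a regular value on that piece. Hence there is a linear map $w\mapsto(D^w,M^w)$ from $\mathbb R^Z$ to the tangent space of the piece, with $D^w_Z=w$ and $M^w\in\mathbb R^Z$. This proves 1).

Let $(D,M)$ be tangent to the piece. Differentiating $G^TS=0$ and $SG^T=0$ gives

$$U^TM=-\Sigma^{-1}D_1^TS,\qquad MV=-SD_2^T\Sigma^{-1}.$$

In particular $U^TMV=0$. So for $D'\in T_G$ we have $\langle M,D'\rangle=\langle MV,D_1'\rangle+\langle U^TM,D_2'\rangle=Q(D,D')$. Thus

$$Q(D^w,D')=\langle M^w,D'\rangle\qquad\text{for all }D'\in T_G. \tag{17}$$

If $D\in T_Z$, then $Q(D^w,D)=0$ for every $w$ by (17). The vectors $D^w$ and the space $T_Z$ together span $T_G$, so 2) follows.

Define $H:\mathbb R^Z\to\mathbb R^Z$ by $Hw=M^w$. By (17), $\langle Hw,w'\rangle=Q(D^w,D^{w'})$, so $H$ is symmetric. If $Hw=0$, then $D^w\in K$, again by (17). Therefore

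$$(\operatorname{range}H)^\perp=\ker H\subseteq K_Z. \tag{18}$$

The entries of $S$ on $Z_1$ are constant on the piece, so every $M^w$ is orthogonal to $\mathbb R^{Z_1}$.

The rank of $S$ is also constant on the piece. Hence $M^w$ is tangent to a fixed-rank manifold at $S$, and $M^w=B_1S+SB_2$ for some matrices $B_1,B_2$. Every $G'\in\mathcal F$ satisfies $G'^TS=0$ and $SG'^T=0$, so $\langle M^w,G'_Z\rangle=\langle M^w,G'\rangle=0$. Now (18) gives 3). ∎

By 1), $\Pi_G$ is injective on $\mathbb R^Z$. Hence the multiplier is unique. By continuity, for $G'\in\mathcal M$ near $G$,

$$\|M\|\le C\big(\|\Pi_{G'}M\|+\|M_{\Omega\setminus Z}\|\big)\qquad\text{for all }M\in\mathbb R^\Omega. \tag{19}$$

The next proposition is a Morse–Bott property. It places the residuals on $Z_1$ among the flat coordinates.

*Proposition 4:* There are smooth coordinates $(z,u,v)$ on $\mathcal M$, centered at $G$, with the following properties. Any of the three blocks may be empty.

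1. We have $z=E'_{Z_0}$, and the entries of $E'_{Z_1}$ are among the coordinates $v$.
2. Both $\ell$ and its differential vanish on $\{z=0,u=0\}$.
3. The matrix $A=\nabla^2_{uu}\ell(0)$ is nonsingular.

In particular, the coordinate vector fields $\partial G'/\partial u_i$ vanish on $Z$.

*Proof:* By Proposition 3, the map $G'\mapsto G'_{Z_0}$ sends $\mathcal F$ into the linear space $\{D_{Z_0}:D\in K\}$. Since $K$ is the tangent space of $\mathcal F$, the map is a submersion into that space at $G$. Hence

$$\mathcal C=\{G'\in\mathcal F:G'_{Z_0}=Y_{Z_0}\}$$

is a manifold near $G$, with tangent space $K_0=\{D\in K:D_{Z_0}=0\}$.

The functions $z=E'_{Z_0}$ vanish on $\mathcal C$ and have independent differentials on $\mathcal M$. Extend them to independent defining functions $(z,u)$ of $\mathcal C$.

Because $\mathbb R^{Z_1}\subseteq K_Z$, the space $K_0$ projects onto $\mathbb R^{Z_1}$. So the functions $E'_{Z_1}$ have independent differentials on $\mathcal C$. Complete them to a list $v$ of functions on $\mathcal M$ that restrict to coordinates on $\mathcal C$. Then $(z,u,v)$ is a coordinate system satisfying 1) and 2).

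At $G$, the $v$-directions span $K_0$ and the $u$-directions lie in $T_Z$. Together they span $\{D\in T_G:D_{Z_0}=0\}$, which contains $T_Z$. A null vector of $A$ gives a combination $D$ of $u$-directions that is $Q$-orthogonal to the $u$-directions and to $K_0$, and hence to $T_Z$. By Proposition 3, $D\in K_0$. This forces $D=0$ and proves 3). ∎

*Proof of Theorem 2:* By Proposition 4 and Taylor's theorem in $(z,u)$, as $G'\to G$,

$$\begin{aligned}\ell&=\tfrac12u^TAu+o(\|u\|^2)+O\big(\|z\|(\|z\|+\|u\|)\big),\\ \nabla_u\ell&=Au+o(\|u\|)+O(\|z\|).\end{aligned}\tag{20}$$

Choose $\kappa\in(0,1]$ with $|S_a|\le1-\kappa$ on $Z_0$. Then $\psi\ge\kappa\|z\|$.

(a) Suppose $Q$ is positive semidefinite on $T_Z$. Then $A$ is positive semidefinite and nonsingular, hence positive definite. By (5) and (20), $J(G')-J(G)\ge c(\|z\|+\|u\|^2)$ near $G$. All matrices of rank at most $r$ near $G$ lie in $\mathcal M$, so $G$ is a local minimum.

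Conversely, $\{G'\in\mathcal M:G'_Z=Y_Z\}$ is a manifold near $G$ with tangent space $T_Z$, and $\psi=0$ on it. If $Q(D,D)<0$ for some $D\in T_Z$, then $J$ drops below $J(G)$ along a curve in this manifold with initial velocity $D$.

(b) Let $\gamma,\rho$ refer to $(G',S')$, and put $M=S'-S$. We may assume that $\gamma+\rho$ is below a small fixed constant, since the claim is otherwise trivial.

For $a\in\Omega\setminus Z$, the corresponding term of $\gamma$ equals $|E'_a||M_a|$, and $|E'_a|\ge c$. Hence

$$\|M_{\Omega\setminus Z}\|\le C\gamma. \tag{21}$$

By (19), $\|M\|\le C(\rho+\|\Pi_{G'}S\|+\gamma)$. Since $\Pi_{G'}S\to0$ as $G'\to G$, we may assume $\|M\|\le\kappa/2$.

For $a\in Z_0$, the term of $\gamma$ is now at least $\kappa|E'_a|/2$. For $a\in Z_1$, the term of $\psi$ is either $0$ or $2|E'_a|$. In the second case the term of $\gamma$ is at least $|E'_a|$, because $S'_a$ has the sign of $S_a$. Thus

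$$\|z\|+\psi\le C\gamma. \tag{22}$$

The field $D=\partial G'/\partial u_i$ is bounded, lies in $T_{G'}$ and vanishes on $Z$. By (21),

$$|\partial\ell/\partial u_i|=|\langle S,D\rangle|\le|\langle\Pi_{G'}S',D\rangle|+|\langle M_{\Omega\setminus Z},D\rangle|\le C(\rho+\gamma).$$

Since $A$ is nonsingular, (20) and (22) give $\|u\|\le C(\rho+\gamma)$. Finally, by (5),

$$J(G')-J(G)\le C(\|u\|^2+\|z\|^2)+\psi\le C(\gamma+\rho^2).\qquad∎$$

### D. Convergence to a Local Minimum

*Proposition 5:* Theorem 1(a) holds. If $Y$ is generic, then only finitely many trials are accepted, and $\|G_k-G_*\|\le Cq^k$ for some $q\in(0,1)$.

*Proof:* We use the standard Łojasiewicz length argument [24]. Let $g_k=J(G_k)-J_\infty$. The limit points form a compact set of stationary points of cost $J_\infty$. Cover it by finitely many neighborhoods from Proposition 2, and take the largest exponent $\theta$. For large $k$,

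$$g_k^{2\theta}\le C\Delta_k. \tag{23}$$

The steps given by accepted trials have lengths $O(k^{-2})$, which are summable. Every other nonzero step with large $k$ satisfies (13), and by (2) its length is at most $\frac32\eta_k\rho\le C\sqrt{\Delta_k}$. For such a step $g_k>0$. By (13), (23) and concavity,

$$\sqrt{\Delta_k}\le C\,\frac{g_k-g_{k+1}}{g_k^\theta}\le C\big(g_k^{1-\theta}-g_{k+1}^{1-\theta}\big).$$

The total length is therefore finite. The limit is stationary by Proposition 1.

For generic $Y$, Theorem 2(b) gives (23) with $\theta=1/2$. If (i) holds, then $g_{k+1}\le(1-c)g_k$. If (ii) holds, then $g_{k+1}\le g_k\le C2^{-k}$. By induction, $g_k\le Cq^{2k}$ for some $q\in(0,1)$.

An accepted trial requires $g_k\ge t_k^3J_\infty$, which fails for large $k$. All later steps have length at most $C\sqrt{g_k}$. Summing these lengths gives the rate. ∎

*Proposition 6:* If $Y$ is generic, then $G_*$ is a local minimum.

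*Proof:* Let $S,Z,T_Z$ refer to $G_*$, and suppose $G_*$ is not a local minimum. By Theorem 2(a),

$$\lambda=\max\{\langle S,N(D)\rangle:D\in T_Z,\ \|D\|=1\}>0 .$$

Every limit point of $(S_k)$ is a multiplier of $G_*$, so $S_k\to S$.

Let $k$ be a large power of two, and put $\tau=t_k\sigma_r(G_k)$. Since $\tau$ is of order $k^{-2}$, Proposition 5 gives $\|G_k-G_*\|=o(\tau^3)$. The trial therefore selects $Z'=Z$.

By Proposition 3, the maps $T_{G_k}\to\mathbb R^Z$ are onto and have uniformly bounded right inverses, and their kernels converge to $T_Z$. Hence the vector $D$ chosen by the trial satisfies $\langle S,N(D)\rangle\to\lambda$, and $\|D^c\|=O(\tau^2)$. So the trial returns

$$\tilde G=G_k+\tau D+D^c+\tau^2N(D)+O(\tau^3).$$

The definition of $D^c$ gives $(Y-\tilde G)_Z=O(\tau^3)$, so $\psi(\tilde G)=O(\tau^3)$. Both $\langle S,G_k\rangle$ and $\Pi_{G_k}S$ are $O(\|G_k-G_*\|)$, and $\tau D+D^c\in T_{G_k}$. By (5),

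$$J(\tilde G)=J_\infty-(\lambda+o(1))\tau^2 .$$

Since $\tau^2\ge ct_k^2$, this is below $(1-t_k^3)J_\infty$ for large $k$. The point produced by step 3 has cost at least $J_\infty$. So the trial is accepted for every large power of two, contradicting Proposition 5. ∎

*Proposition 7:* If $Y$ is generic, then iteration $k$ uses $O(k+1)$ inner steps.

*Proof:* Let $\hat S,\hat D$ refer to iteration $k$, and let $Z$ refer to $G_*$. We have $\|\hat D\|^2\le2\eta_k\Delta(\hat S)\le2\eta_k\Delta_k\to0$. Thus $|E_a-\hat D_a|\ge c$ on $\Omega\setminus Z$ for large $k$.

The entries of $S-\hat S$ are bounded by $2$ for $S\in\mathcal B$. So (10) and (19) give

$$\Delta(S)-\Delta(\hat S)\ge c\|S-\hat S\|^2\qquad\text{for all }S\in\mathcal B,$$

with $c$ independent of $k$. By (11), each inner step contracts $\|S-\hat S\|$ by a fixed factor.

The gap vanishes at $\hat S$ and is Lipschitz on $\mathcal B$, uniformly in $k$. After $O(k+1)$ steps it is at most $2^{-k-1}J_\infty$, and then (i) or (ii) holds. ∎

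Propositions 1 and 5–7 together prove Theorem 1.

## V. Examples and a Hardness Result

All entries are observed in this section.

### A. Alternating Updates Can Stall

Let $r=1$, $P=(1,1,1)^T$, $X=(2,3,4)$, and

$$Y=PX+\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$

Consider any data $Y'$ near $Y$, and any factors near $(P,X)$ with entries $p_i,x_j$ that fit the diagonal of $Y'$.

In each row, the weight $x_i$ of the diagonal entry exceeds the absolute difference of the other two weights. The same holds in each column for the weights $p_i$. Each factor is therefore the unique minimizer given the other, and $l_1$-ARG$_D$ does not move.

A multiplier would need both $S_{11}=(x_3-x_2)/x_1\approx1/2$ and $S_{11}=(p_2-p_3)/p_1\approx0$. These points are thus not stationary, and they are not local minima.

The weight inequalities are strict, and $\eta$ is bounded below in [1]. So if the direction subproblem of [1] is solved exactly, one block update from any sufficiently close start fits the diagonal. In that case the failure occurs on an open set of data and initial points.

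### B. Degeneracy Persists for Generic Data

Let $Y$ be entrywise positive. Choose a rank-$r$ matrix $G$ whose rows and columns sum to zero, and let $t_*$ be the largest $t$ with $tG\le Y$ entrywise.

For every $t\in(0,t_*]$, the matrix $tG$ is stationary, with the all-ones matrix as multiplier. At $t=t_*$ we have $Z_1\ne\emptyset$. Finiteness of the stationary set and strict complementarity therefore both fail on an open set of data. This is why Theorem 2 does not follow from the generic conclusions of [13].

### C. Arbitrary Data

For generic rational $Y$, local minimality of a rational $G\in\mathcal M$ can be decided in polynomial time. Stationarity is a linear program, and by Theorem 2 it remains to test whether $Q(D,D)=-2\langle S,DG^\dagger D\rangle$ is nonnegative on $T_Z$. Unless P = NP, no polynomial-time test works for all $Y$. The reduction follows the idea of Murty and Kabadi [25] of encoding a hard problem in a critical cone.

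*Proposition 8:* For $r=1$ and $Y$ with entries in $\{0,1,2\}$, it is coNP-hard to decide whether the all-ones matrix is a local minimum, even when it is known to be stationary.

*Proof:* Take a graph on $\{1,\dots,d\}$ with edge set $\mathcal H$, and an integer $1\le h\le|\mathcal H|$. Let $s=12(|\mathcal H|+h)+2$. We build a symmetric matrix $S$ from $s\times s$ blocks indexed by $0,\dots,d+1$.

Begin with a $\pm1$ checkerboard in each off-diagonal block. For each edge $\{i,j\}$, change two entries of block $(i,j)$ from $-1$ to $1$. In block $(0,d+1)$, change $2h-1$ entries from $1$ to $-1$. Mirror all changes.

Let $\beta_\mu$ be the sum of row $\mu$ outside the diagonal blocks, so that $|\beta_\mu|\le4(|\mathcal H|+h)$. In each diagonal block put

$$S_{\mu\mu'}=-\frac{\beta_\mu+\beta_{\mu'}}{s}+\frac1{s^2}\sum_{\mu''}\beta_{\mu''},$$

where the sum runs over the rows of that block. These entries lie in $(-1,1)$, and all rows and columns of $S$ now sum to zero.

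Let $Z$ consist of the diagonal blocks and, for each $1\le i\le d$, one entry equal to $-1$ in block $(i,0)$ and one entry equal to $1$ in block $(i,d+1)$. Put $Y_a=1$ on $Z$ and $Y_a=1+S_a$ elsewhere. The all-ones matrix is then stationary with multiplier $S$.

Nearby rank-one matrices have entries $\exp(\xi_\mu-\zeta_{\mu'})$ with $(\xi,\zeta)$ small. In (5), $\psi$ vanishes exactly on the polyhedral cone where $\xi$ and $\zeta$ both equal a constant $\alpha_i$ on each index group $i$, with $\alpha_0\le\alpha_i\le\alpha_{d+1}$.

By Hoffman's error bound for linear systems [26], near the origin $\psi$ is at least a constant times the distance to this cone. Since $\nabla\ell(0)=0$, the point is a local minimum if and only if $\ell\ge0$ on the cone near the origin. There, with $t=\alpha_{d+1}-\alpha_0$,

$$\ell=(8h-4)(\cosh t-1)-8\sum_{\{i,j\}\in\mathcal H}\big(\cosh(\alpha_i-\alpha_j)-1\big).$$

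The sum is convex, so its maximum over $[\alpha_0,\alpha_{d+1}]^d$ is attained at a vertex. This maximum is $h_*(\cosh t-1)$, where $h_*$ is the size of a maximum cut. The point is therefore a local minimum exactly when $h_*<h$, which is the complement of the NP-complete MAX-CUT problem. ∎

## VI. Conclusion

We have proposed $l_1$-JRG, a joint version of the rectified gradient method with the same $O(mnr)$ cost per inner step. For almost every fully observed matrix and every initial point, it converges linearly to a true local minimum, whereas the guarantee of [1] gives only subspace-wise minimal limit points. With missing data, the result requires bounded iterates and the absence of an exact fit. The constants in the linear rate depend on the instance, so the result is not a polynomial-time bound for finding a local minimum, and it makes no claim of global optimality. The practical speed of the method has not been tested here.
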